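\documentclass[aps,onecolumn,amssymb,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\Ord}{\mathcal{O}}

\begin{document}
\title{Estimating molecular energies with a basis-independent number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Energy estimation is the main measurement cost of variational quantum chemistry. In a general basis of $N$ orbitals, the guarantees for Pauli sampling, classical shadows and basis rotations all grow polynomially with $N$. We show that the number of copies need not depend on $N$ at all. Instead of sampling terms of the Hamiltonian, we sample $\Ord(N\log N)$ points of real space, and use a free-fermion circuit with one ancilla to look for electrons at those points. The estimator is exactly unbiased. For the ground state of any bound molecule with $\eta$ electrons, in any orbital basis, it reaches additive error $\epsilon$ with $\Ord(\eta^{5/3}/\epsilon^2)$ copies. The constant depends only on the largest nuclear charge and the smallest internuclear distance. For every state, the second moment about a fixed reference energy of size $\Ord(\eta)$ is within a universal factor of that of an ideal energy measurement. We also show that such circuits cannot be basis independent for arbitrary two-body interactions.
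\end{abstract}
\maketitle

\section{Introduction}

The energy of a state prepared on a quantum device is usually found by averaging many simple measurements. One writes $H=\sum_i h_iP_i$ in Pauli strings and measures each string with a frequency proportional to $|h_i|$, which takes $\Ord(\|h\|_1^2/\epsilon^2)$ copies \cite{Wecker}. Guo, Pan and Rebentrost \cite{Guo} developed this strategy as an \textit{operator shadow}, a random sketch of the observable, and compared it with the classical shadow of the state \cite{Huang}. Their work raises the question of how few copies are needed when the observable is sketched well.

The question is most pressing for molecules, where an accurate calculation needs many more orbitals $N$ than electrons $\eta$. Gonthier \textit{et al.} estimated that chemical accuracy takes about 13 qubits per electron, and found the resulting number of measurements prohibitive \cite{Gonthier}. The many proposed reductions are reviewed in Ref.~\cite{Patel}. A leading one is the basis rotation grouping of Huggins \textit{et al.}, which uses free-fermion circuits of linear depth \cite{Huggins}. On hydrogen chains its fitted cost is $N^{2.75}$, against $N^{4.90}$ for the $\ell_1$ bound. Fermionic classical shadows have rigorous guarantees \cite{Zhao,Wan,Low,West}, but for the energy these also grow with $N$. Special bases make the discretized interaction diagonal, at the price of many more qubits \cite{Babbush}. To our knowledge, no free-fermion scheme of nearly linear depth was known to have a basis-independent cost for general orbitals.

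In this paper, we give such a scheme, which we call the \textit{position shadow}. It uses $N+1$ qubits on a line and depth $\Ord(N\log N)$, and it never computes the two-electron integrals. Each copy yields an unbiased estimate $X$ of the energy. Our main result, Theorem~\ref{thm:main}, is that for a bound molecule
\begin{equation}
\V[X]=\Ord\big(\eta^{5/3}+\eta\delta+\delta^2\big),
\end{equation}
where $\delta$ is the root-mean-square energy of the state above the ground energy. The orbitals only need to have finite kinetic energy. We assume no spectral gap, screening or decay of correlations.

The closest earlier construction is due to Luo and Cirac \cite{Luo}, building on tensor hypercontraction \cite{Lee}. For time evolution, they embed the orbitals in a larger set of modes in which the interaction is diagonal. Their embedding is exact with $N^2$ modes, or approximate and found numerically with about $N$ modes, and they do not consider measurement variance. Our embedding is random, explicit and exact on average. Its sampling density is the leverage score from weighted least squares \cite{Cohen}. Random sparsification of a measurement on one system appears in Refs.~\cite{Zonoids,Singal}. Here one random measurement is shared by all electrons, and the Pauli principle keeps it unbiased. The splitting of the Coulomb potential in our analysis comes from the theory of the stability of matter \cite{Onsager,LiebSeiringer}.

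\section{Preliminaries}

We use atomic units, and $C$ denotes universal constants that may change from line to line. A point $\xi$ consists of a position $x\in\mathbb{R}^3$ and a spin, and $\int d\xi$ includes the spin sum. Let $\chi_1,\dots,\chi_N$ be orthonormal spin orbitals in the Sobolev space $H^1$, and let $\hh$ be their span. For each $\xi$, define $|\xi\rangle\in\hh$ by $\langle\xi|f\rangle=f(\xi)$ for $f\in\hh$. Then $\int|\xi\rangle\langle\xi|\,d\xi=\mathbb{I}$.

An $\eta$-electron state $\rho$, with $1\le\eta\le N$, is a density matrix on the antisymmetric subspace of $\hh^{\otimes\eta}$. It is stored in $N$ qubits by the Jordan--Wigner encoding. We write $\langle\cdot\rangle$ for expectations, and $\V_\rho[O]=\langle O^2\rangle-\langle O\rangle^2$. A function $F$ of the positions acts by multiplication and can lead out of $\hh^{\otimes\eta}$. We write $P$ for the projection back onto this space. Thus $\langle F^2\rangle$ is the integral of $F^2$ against the position density, and can exceed $\langle(PFP)^2\rangle$.

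A \textit{free-fermion circuit} consists of Givens rotations (unitary changes of basis of two modes), occupation measurements and resets. We use three published results.
\begin{itemize}
\item \textit{Hardy's inequality} \cite{LiebSeiringer}. For $f\in H^1(\mathbb{R}^3)$ and any $z$, we have $\int|f|^2|x-z|^{-2}\le4\int|\nabla f|^2$.
\item \textit{The Lieb--Thirring inequality} \cite{LiebThirring,LiebSeiringer}. For $W\ge0$, $t>0$ and any number of spin-$\frac12$ fermions, we have $\sum_lW(x_l)\le t\sum_l(-\Delta_l)+Ct^{-3/2}\int W^{5/2}$ as quadratic forms.
\item \textit{The Mecke formula} \cite[Theorem 4.4]{Last}. For a Poisson process $\omega$ with intensity $\mu$ and $F\ge0$, the mean of the sum of $F(\xi_1,\dots,\xi_r;\omega)$ over tuples of distinct points of $\omega$ is $\int\E\,F(\xi_1,\dots,\xi_r;\omega\cup\{\xi_1,\dots,\xi_r\})\,d\mu^r$.
\end{itemize}
We also need a Hilbert space form of the Efron--Stein inequality \cite{Efron}.

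\begin{lemma}\label{lem:ES}
Let $\pi$ be an orthogonal projection, let $\Pi=\pi^{\otimes\eta}$, and let $\Psi=\Pi\Psi$. Suppose that for each $i$ we have $A=A_i+A^{(i)}$, where $A^{(i)}$ acts trivially on the $i$-th factor and $\Psi$ is in the domain of both terms. Then
\[
\|A\Psi\|^2\le\|\Pi A\Psi\|^2+\sum_i\|A_i\Psi\|^2 .
\]
\end{lemma}
\begin{proof}
The projections $\pi_i$ on the factors commute, so $1-\Pi\le\sum_i(1-\pi_i)$. Also $(1-\pi_i)A^{(i)}\Psi=0$. Hence $\|(1-\Pi)A\Psi\|^2\le\sum_i\|(1-\pi_i)A_i\Psi\|^2\le\sum_i\|A_i\Psi\|^2$.
\end{proof}

\section{Importance-sampled position shadow}

We consider observables of the form
\begin{equation}\label{eq:O}
O=c+\sum_ik_i+P\Big(\sum_iu(x_i)+\sum_{i<j}v_{ij}\Big)P,\qquad v_{ij}=v(x_i,x_j).
\end{equation}
Here $c$ is real, and $k=\sum_p\lambda_p|e_p\rangle\langle e_p|$ is any Hermitian operator on $\hh$. The potentials $u$ and $v$ are real, $v$ is symmetric, and multiplication by each maps $\hh^{\otimes\eta}$ into $L^2$. The potential felt by electron $i$ is
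\begin{equation}
\phi_i:=u(x_i)+\sum_{j\ne i}v_{ij}.
\end{equation}

We first analyze a perfect experiment with access to the continuum. Each electron independently is measured in the basis $e_p$ with probability $1/2$, has its position measured with probability $1/4$, or is discarded. Give electron $i$ the weight $w_i=2$, $4$ or $0$ in these three cases, and output
\begin{equation}\label{eq:X}
X_0=\sum_{I\subset[\eta],\,|I|\le2}w_IF_I,\qquad w_I=\prod_{i\in I}w_i .
\end{equation}
Here $F_\emptyset=c$, and $F_{\{i\}}$ is $\lambda_p$ or $u(x_i)$ according to the outcome. The term $F_{\{i,j\}}$ is $v_{ij}$ if both outcomes are points, and zero otherwise.

\begin{lemma}[Perfect sampling]\label{lem:perfect}
We have $\E[X_0]=\langle O\rangle$ and
\[
\E[X_0^2]\le\langle O^2\rangle+\sum_i\Big\langle2k_i^2+4\phi_i^2+12\sum_{j\ne i}v_{ij}^2\Big\rangle .
\]
\end{lemma}
\begin{proof}
By linearity, take a pure state $\psi$. The experiment applies the isometry $Vf=(f/\sqrt2,f/2,f/2)\in\hh\oplus L^2\oplus\hh$ to each electron, and then measures the multiplication operator $X_0$. The weights are the inverse probabilities of the first two branches, so $(V^{\otimes\eta})^\dagger X_0V^{\otimes\eta}=O$. This gives the mean.

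Apply Lemma~\ref{lem:ES} with $\pi=VV^\dagger$, $\Psi=V^{\otimes\eta}\psi$ and $A_i=\sum_{I\ni i}w_IF_I$. It gives $\E[X_0^2]\le\langle O^2\rangle+\sum_i\E[A_i^2]$. The first branch of electron $i$ contributes $2\langle k_i^2\rangle$ to $\E[A_i^2]$. In the second branch,
\[
A_i=4\Big(u(x_i)+\sum_{j\neq i}\beta_jv_{ij}\Big),
\]
where the $\beta_j$ equal $4$ with probability $1/4$ and $0$ otherwise, independently of each other and of the positions. They have mean $1$ and variance $3$. This branch therefore contributes $4\langle\phi_i^2+3\sum_{j\neq i}v_{ij}^2\rangle$.
\end{proof}

An $N$-qubit register has no position basis. We replace the continuum by a small random set of points.

\begin{defn}[Sampling access for the orbitals]\label{def:access}
We can evaluate the orbitals at a given point, and sample a point from the density $\ell(\xi)/N$, where $\ell(\xi):=\langle\xi|\xi\rangle=\sum_p|\chi_p(\xi)|^2$.
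\end{defn}

Call vectors $b_j\in\hh$ \textit{detectors} if $\sum_jb_jb_j^\dagger\le\mathbb{I}$. Running them means applying to every electron the POVM with effects $b_jb_j^\dagger$ and $\mathbb{I}-\sum_jb_jb_j^\dagger$, and recording which detectors click. By antisymmetry, each clicks at most once. Section~\ref{sec:circuit} gives a circuit for this.

\begin{algo}[Position shadow]\label{alg}
Set $\kappa=24+12\ln N$. For each copy of $\rho$, do the following with fresh randomness.
\begin{enumerate}
\item Draw $m$ from the Poisson law with mean $\kappa N$, and draw $\xi_1,\dots,\xi_m$ independently from $\ell/N$. Let $y_j$ be the position of $\xi_j$.
\item Compute $a_j=|\xi_j\rangle/\sqrt{\kappa\ell(\xi_j)}$, $S=\sum_ja_ja_j^\dagger$ and $s=\max\{2,\|S\|_\infty\}$.
\item Run the detectors $e_p/\sqrt2$ and $a_j/\sqrt{2s}$, obtaining bits $n'_p$ and $n_j$.
\item Output
\[
X=c+2\sum_p\lambda_pn'_p+2s\sum_ju(y_j)n_j+4s^2\sum_{j<j'}v(y_j,y_{j'})n_jn_{j'}.
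\]
\end{enumerate}
\end{algo}

The effects in step 3 sum to $\mathbb{I}/2+S/(2s)\le\mathbb{I}$, as required. The next lemma, proved in Appendix~\ref{app:tail}, says that $s$ almost always equals $2$.

\begin{lemma}\label{lem:tail}
Add at most three fixed points to the sample, and let $s'$ be the resulting value of $s$. Then $\E[4s'^2-16]\le N^{-3}$.
\end{lemma}

\begin{theorem}[Position shadow]\label{thm:shadow}
For every $\eta$-electron state, Algorithm~\ref{alg} satisfies $\E[X]=\langle O\rangle$ and
\begin{equation}\label{eq:var}
\V[X]\le\V_\rho[O]+\sum_i\Big\langle2k_i^2+4\phi_i^2+13\sum_{j\ne i}v_{ij}^2+N^{-2}u(x_i)^2\Big\rangle .
\end{equation}
\end{theorem}
\begin{proof}
The output has the form (\ref{eq:X}), with weight $2s$ instead of $4$ for an electron found at a point. The outcome $z_i$ of a detected electron is an index $p$ or a point $\xi$. Write $|z_i\rangle$ for $|e_p\rangle$ or $|\xi\rangle$, and $\int dz_i$ for the sum over indices plus the integral over points. For $L\subset[\eta]$, put $\rho_L(z)=\langle\bigotimes_{i\in L}|z_i\rangle\langle z_i|\rangle$. We claim that for $F\ge0$,
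\begin{equation}\label{eq:transfer}
\E\big[w_LF\big((z_i)_{i\in L};s\big)\big]=\int\rho_L(z)\,\E[F(z;s_z)]\,dz ,
\end{equation}
where $s_z$ is the value of $s$ after the points in $z$ are added to the sample.

Indeed, given the sample, the electrons in $L$ have outcomes $z$ with probability $\rho_L(z)/w_L$, times a factor $1/(\kappa\ell(z_i))$ for each point $z_i$. By antisymmetry $\rho_L$ vanishes when two entries coincide, so only distinct sample points occur. The sample is a Poisson process of intensity $\kappa\ell$, and $\rho_L$ vanishes where $\ell$ does. The Mecke formula now gives (\ref{eq:transfer}). The perfect experiment satisfies the same identity with $s=s_z=2$.

Taking $L=I$ and $F=F_I$ gives $\E[X]=\E[X_0]$. For the second moment, write
\[
X^2=\sum_{I,I'}w_{I\cup I'}\cdot w_{I\cap I'}F_IF_{I'}
\]
and apply (\ref{eq:transfer}) with $L=I\cup I'$. All terms are absolutely integrable, by Lemma~\ref{lem:tail} and the assumptions on $u$ and $v$.

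A term can differ between the two experiments only if some electron of $I\cap I'$ is found at a point. In that case $|I\cup I'|\le3$, and $F_IF_{I'}$ vanishes unless all of $I\cup I'$ is found at points. The factor $w_{I\cap I'}$ then changes by $2s_z-4$ or $4s_z^2-16$. Both have mean in $[0,N^{-3}]$ by Lemma~\ref{lem:tail}. Therefore
\[
\E[X^2]-\E[X_0^2]\le N^{-3}\sum_i\Big\langle\Big(|u(x_i)|+\sum_{j\ne i}|v_{ij}|\Big)^2\Big\rangle
\le N^{-2}\sum_i\Big\langle u(x_i)^2+\sum_{j\ne i}v_{ij}^2\Big\rangle,
\]
using Cauchy--Schwarz and $\eta\le N$. Lemma~\ref{lem:perfect} completes the proof.
\end{proof}

The main potential term in (\ref{eq:var}) is the square of the net potential $\phi_i$, so attraction and repulsion can cancel in it.

\subsection{Explicit construction of the circuit}\label{sec:circuit}

The circuit is a sequence of the Givens ladders of Ref.~\cite{Kivlichan}.

\begin{lemma}\label{lem:circuit}
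Any $r$ detectors can be run on a line of $N+1$ qubits, with $rN$ nearest-neighbor Givens rotations and $r$ measurements and resets of the last qubit. The depth is $\Ord(r+N)$. The gates do not depend on the outcomes, and can be found in $\Ord(Nr^2)$ arithmetic operations.
\end{lemma}
\begin{proof}
Givens rotations apply the same linear map to each electron, so we follow one orbital $f$. A ladder $T$ of $N-1$ rotations maps $b_1$ to $\|b_1\|$ times the last mode of the register. One more rotation, with sine $\|b_1\|$, moves the amplitude $\langle b_1,f\rangle$ into the empty ancilla. The register is left with $DTf$, where $D=\mathrm{diag}(1,\dots,1,\sqrt{1-\|b_1\|^2})$.

We have $\sum_{j>1}Tb_jb_j^\dagger T^\dagger\le D^2$. Let $D^+$ be the pseudoinverse. Then the vectors $b'_j=D^+Tb_j$ for $j>1$ are detectors, and $\langle b'_j,DTf\rangle=\langle b_j,f\rangle$. Continue by induction with a fresh ancilla.

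An ancilla is never touched after its rotation, so it can be measured, reset and reused. This changes only the overall sign of each conditional state. Each ladder can start a constant number of layers after the previous one, and each update of the vectors costs $\Ord(Nr)$.
\end{proof}

Algorithm~\ref{alg} thus uses on average $\Ord(N^2\log N)$ gates, depth $\Ord(N\log N)$ and $\Ord(N^3\log^2N)$ classical operations per copy, given the access of Definition~\ref{def:access}. To realize that access, choose $p$ uniformly and sample from $|\chi_p|^2$. For Gaussian-type orbitals the marginal distribution functions are explicit, so the coordinates can be sampled one at a time.

\subsection{Generalization to multiple observables}

The circuit does not depend on $u$ or $v$, so its records can be reused.

\begin{corollary}
Given $M$ symmetric functions with $|v^{(a)}|\le1$, all the pair correlations $\eta^{-2}\langle\sum_{i<j}v^{(a)}_{ij}\rangle$ can be estimated to error $\epsilon$, with probability $2/3$, from $\Ord(\log(2M)/\epsilon^2)$ copies.
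\end{corollary}
\begin{proof}
With $k=u=0$, the right side of (\ref{eq:var}) is $\Ord(\eta^4)$. Use the median of means and a union bound.
\end{proof}

\section{Application for molecular energy estimation}

Consider nuclei of charges $0<Z_a\le Z$ at positions $R_a$, with mutual distances at least $d$. We assume $\sum_aZ_a\le2\eta$, which covers all neutral molecules. The Hamiltonian in the given basis is
\begin{equation}
H=P\Big(\sum_i-\frac{\Delta_i}{2}-\sum_{i,a}\frac{Z_a}{|x_i-R_a|}+\sum_{i<j}\frac1{|x_i-x_j|}+\sum_{a<b}\frac{Z_aZ_b}{|R_a-R_b|}\Big)P .
\end{equation}
Let $E_0(\eta)$ be its lowest eigenvalue with $\eta$ electrons. We call the molecule \textit{bound} in this basis if $E_0(\eta)\le0$ and $E_0(\eta)\le E_0(\eta-1)$. The second condition says that the ionization energy is nonnegative.

\begin{prob}[Molecular energy estimation]\label{prob}
Given copies of an unknown $\eta$-electron state $\rho$, estimate $\Tr[H\rho]$ to additive error $\epsilon$ with probability at least $2/3$.
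\end{prob}

We first choose how to write $H$ in the form (\ref{eq:O}). Split the Coulomb potential as
\[
\frac1{|x|}=Y(x)+G(x),\qquad Y(x)=\frac{e^{-|x|}}{|x|},\qquad G(x)=\frac{1-e^{-|x|}}{|x|}.
\]
We have $0<G\le G(0)=1$. The Fourier transform of $G$ is $4\pi/(|q|^2(1+|q|^2))>0$. So there are unit vectors $\gamma(x)$ in a real Hilbert space with $\gamma(x)\cdot\gamma(y)=G(x-y)$. Write $Y_{ij}=Y(x_i-x_j)$, and define
\begin{equation}
\zeta=\sum_i\gamma(x_i)-\sum_aZ_a\gamma(R_a),\qquad U=\sum_{i<j}Y_{ij}+\frac12\|\zeta\|^2\ge0 .
\end{equation}
Expanding the square gives $U=c+\sum_iu(x_i)+\sum_{i<j}v_{ij}$, with
\begin{equation}\label{eq:uv}
c=\frac12\sum_{a,b}Z_aZ_bG(R_a-R_b),\qquad u(x)=\frac12-\sum_aZ_aG(x-R_a),\qquad v_{ij}=\frac1{|x_i-x_j|}.
\end{equation}
Let $k$ be the compression to $\hh$ of
\begin{equation}\label{eq:k}
-\frac\Delta2-\sum_aZ_aY(x-R_a)+\Lambda+1,\qquad\Lambda:=Z^2+\frac{3Z}{d}+\frac{24Z}{d^3},
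\end{equation}
and put $K=\sum_ik_i$. Then $H_+:=K+PUP$ equals $H+E_*$, where
\begin{equation}\label{eq:Estar}
E_*=\Big(\Lambda+\frac32\Big)\eta+\frac12\sum_aZ_a^2-\sum_{a<b}Z_aZ_bY(R_a-R_b)\le\Big(\Lambda+Z+\frac32\Big)\eta .
\end{equation}
From now on, $X$ is the output of Algorithm~\ref{alg} for the choices (\ref{eq:uv}) and (\ref{eq:k}), minus $E_*$.

\begin{theorem}[Basis-independent energy estimation]\label{thm:main}
For every orbital basis and every $\eta$-electron state, $\E[X]=\Tr[H\rho]$, and the following hold.
\begin{enumerate}
\item[(i)] With a universal constant $C$,
\[
\E[(X+E_*)^2]\le C\,\Tr[\rho(H+E_*)^2].
\]
\item[(ii)] If the molecule is bound and $\delta^2:=\Tr[\rho(H-E_0(\eta))^2]$, then
\[
\V[X]\le C_{Z,d}\,\big(\eta^{5/3}+\eta\delta+\delta^2\big),
\]
where $C_{Z,d}$ depends only on $Z$ and $d$.
\end{enumerate}
\end{theorem}

By Chebyshev's inequality, $\Ord(\eta^{5/3}/\epsilon^2)$ copies solve Problem~\ref{prob} for a bound molecule whenever $\delta=\Ord(\eta^{2/3})$. Even without binding, part (i) shows that $\Ord(1/\epsilon^2)$ copies give the energy per electron to error $\epsilon$ whenever $\Tr[\rho H^2]=\Ord(\eta^2)$.

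The difficulty is that $H$ contains only the projected potential, while (\ref{eq:var}) contains squares of unprojected, singular potentials. We start with two elementary estimates, proved in Appendix~\ref{app:coulomb}.

\begin{lemma}\label{lem:k}
For $f\in\hh$, we have $\langle f,kf\rangle\ge\int\big(\frac14|\nabla f|^2+|f|^2\big)$.
\end{lemma}

\begin{lemma}\label{lem:gram}
For all positions, $\Gamma:=\sum_{i,j}G(x_i-x_j)^2\le C(\eta+U)^{4/3}$.
\end{lemma}

The next lemma controls every term of (\ref{eq:var}).

\begin{lemma}\label{lem:apriori}
Let $\psi$ be a pure $\eta$-electron state and $B=\|H_+\psi\|$. Let $E'$ be at most the lowest eigenvalue of the operator $H_+$ defined for $\eta-1$ electrons. Then $B\ge\eta$, and
\begin{align}
\sum_i\langle\phi_i^2\rangle+\sum_{i\ne j}\langle v_{ij}^2\rangle&\le CB^{5/3},\label{eq:pot}\\
\sum_i\langle k_i^2\rangle&\le CB\,\|(H_+-E')\psi\|+CB^{5/3}.\label{eq:kin}
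\end{align}
\end{lemma}
\begin{proof}
Let $K^{(i)}$ and $U^{(i)}$ be $K$ and $U$ with electron $i$ removed, so that $U=U^{(i)}+\phi_i$. The operators $k_i$ and $U^{(i)}$ are positive and act on different electrons. Define
\[
\sigma^2=\sum_i\|k_i\psi\|^2,\qquad\tau=\|K\psi\|,\qquad J=\sum_i\langle k_iU^{(i)}\rangle,\qquad\Phi^2=\sum_i\langle\phi_i^2\rangle,
\]
and $\Theta^2=B^2+\tau^2+J+\Phi^2$. These are nonnegative, and finite by Hardy's inequality. We will show that $\Phi^2\le C\Theta^{5/3}$, and deduce that $\Theta\le CB$.

The $k_i$ are positive and commute, so $\sigma\le\tau$. Lemma~\ref{lem:k} gives $1\le\eta\le\langle K\rangle$, and we have $\langle K\rangle+\langle U\rangle\le B\le\Theta$. By Lemma~\ref{lem:ES},
\[
\|U\psi\|^2\le\|PU\psi\|^2+\Phi^2\le(B+\tau)^2+\Phi^2\le2\Theta^2 .
\]
Jensen's inequality then gives
\begin{equation}\label{eq:mom}
\langle(\eta+U)^\alpha\rangle\le(3\Theta)^\alpha\qquad(0\le\alpha\le2).
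\end{equation}
We bound separately the parts of
\begin{equation}\label{eq:phi}
\phi_i=\gamma(x_i)\cdot\zeta-\frac12+\sum_{j\ne i}Y_{ij}.
\end{equation}

\textit{Step 1: long range.} The Gram matrix of the vectors $\gamma(x_i)$ has spectral norm at most its Frobenius norm $\Gamma^{1/2}$. Also $\|\zeta\|^2\le2U$. By Lemma~\ref{lem:gram} and (\ref{eq:mom}),
\begin{equation}\label{eq:long}
\sum_i\big\langle(\gamma(x_i)\cdot\zeta)^2\big\rangle\le2\langle\Gamma^{1/2}U\rangle\le C\Theta^{5/3}.
\end{equation}

\textit{Step 2: close pairs.} Hardy's inequality for $e^{-|x-z|}f$ gives
\[
\int Y(x-z)^2|f|^2\le4\int e^{-2|x-z|}(|\nabla f|+|f|)^2\le20\int e^{-2|x-z|}\Big(\frac14|\nabla f|^2+|f|^2\Big).
\]
By the triangle inequality and $e^{-2|x|}\le Y(x)$, every $x$ satisfies
\[
\Big(\sum_{j\ne i}e^{-2|x-x_j|}\Big)^2\le\sum_{j,j'\ne i}e^{-2|x_j-x_{j'}|}\le\eta+2U^{(i)}.
\]
With the other electrons fixed, $\psi$ is an element of $\hh$ as a function of $\xi_i$. Lemma~\ref{lem:k} and Cauchy--Schwarz therefore give
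\begin{equation}\label{eq:pairs}
\sum_{i\ne j}\langle Y_{ij}^2\rangle\le20\sum_i\big\langle k_i(\eta+2U^{(i)})^{1/2}\big\rangle
\le20\langle K\rangle^{1/2}\big(\eta\langle K\rangle+2J\big)^{1/2}\le C\Theta^{3/2}.
\end{equation}

\textit{Step 3: close triples.} Fix $\xi_i$ and $\xi_j$. The wave function is antisymmetric in the remaining variables. Apply the Lieb--Thirring inequality to them, with $W=Y(\cdot-x_i)\in L^{5/2}$ and parameter $t/4$, and use Lemma~\ref{lem:k}. Multiplying by $Y_{ij}$ and integrating gives
\[
\sum_{l\ne i,j}\langle Y_{ij}Y_{il}\rangle\le t\sum_{l\ne i,j}\langle k_lY_{ij}\rangle+Ct^{-3/2}\langle Y_{ij}\rangle .
\]
Sum over $i\ne j$ and choose $t=\Theta^{-2/5}$ to obtain
\begin{equation}\label{eq:triples}
\sum_{i,j,l\ \mathrm{distinct}}\langle Y_{ij}Y_{il}\rangle\le2tJ+Ct^{-3/2}\langle U\rangle\le C\Theta^{8/5}.
\end{equation}
Since $\Theta\ge\eta\ge1$, Eqs.~(\ref{eq:mom})--(\ref{eq:triples}) and Lemma~\ref{lem:gram} imply
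\begin{equation}\label{eq:Phi}
\Phi^2\le C\Theta^{5/3},\qquad
\sum_{i\ne j}\langle v_{ij}^2\rangle\le2\sum_{i\ne j}\langle Y_{ij}^2\rangle+2\langle\Gamma\rangle\le C\Theta^{3/2}.
\end{equation}

\textit{Step 4: bounding $\Theta$.} The vector $K\psi$ lies in the range of $P$, so the projection drops out of
\[
\mathrm{Re}\langle K\psi,H_+\psi\rangle=\tau^2+J+\sum_i\mathrm{Re}\langle k_i\psi,\phi_i\psi\rangle .
\]
The left side is at most $\tau B$, and the last sum is at least $-\sigma\Phi\ge-\tau\Phi$. Hence $\tau^2+J\le\tau(B+\Phi)$. This gives $\tau\le B+\Phi$, and then $\tau^2+J\le(B+\Phi)^2$. By (\ref{eq:Phi}) and Young's inequality,
\[
\Theta^2\le3B^2+3\Phi^2\le3B^2+C\Theta^{5/3}\le3B^2+\tfrac12\Theta^2+C .
\]
As $B\ge1$, we conclude that $\Theta\le CB$. Now (\ref{eq:Phi}) gives (\ref{eq:pot}).

\textit{Step 5: the one-body term.} Group the terms differently:
\[
\mathrm{Re}\langle K\psi,(H_+-E')\psi\rangle=\sigma^2+\sum_i\big\langle k_i(K^{(i)}+U^{(i)}-E')\big\rangle+\sum_i\mathrm{Re}\langle k_i\psi,\phi_i\psi\rangle .
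\]
The vector $k_i^{1/2}\psi$ lies in $\hh^{\otimes\eta}$ and is antisymmetric in the other $\eta-1$ electrons. By the choice of $E'$, the middle sum is nonnegative. Thus $\sigma^2\le\tau\|(H_+-E')\psi\|+\sigma\Phi$, and so $\sigma^2\le2\tau\|(H_+-E')\psi\|+\Phi^2$. With $\tau\le CB$ and (\ref{eq:pot}), this is (\ref{eq:kin}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:shadow} applies, because $u$ is bounded and Hardy's inequality controls $v$. It gives the mean. Put $B^2=\Tr[\rho H_+^2]$ and $B'^2=\Tr[\rho(H_+-E')^2]$. Since $|u|\le2\eta$, the last term of (\ref{eq:var}) contributes at most $4\eta\le4B$. Average Lemma~\ref{lem:apriori} over the eigenvectors of $\rho$, using Cauchy--Schwarz and the concavity of $t^{5/6}$. This gives
\begin{equation}\label{eq:master}
\V[X]\le\V_\rho[H]+C\big(B^{5/3}+BB'\big).
\end{equation}

For (i), take $E'=0$. Then $B'=B\ge1$, and adding $\langle H_+\rangle^2$ to both sides gives the claim.

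For (ii), Eq.~(\ref{eq:Estar}) shows that the lowest eigenvalue of $H_+$ for $\eta-1$ electrons is $E_0(\eta-1)+E_*-\Lambda-\frac32$. Since the molecule is bound, we may take $E'=E_0(\eta)+E_*-\Lambda-\frac32$. Then $B'\le\delta+\Lambda+\frac32$. Also $0\le E_0(\eta)+E_*\le E_*$, so $B\le\delta+(\Lambda+Z+\frac32)\eta$. Insert these in (\ref{eq:master}), and use $\V_\rho[H]\le\delta^2$ and $\delta^{5/3}\le\delta+\delta^2$.
\end{proof}

\section{Comparison with other measurements}

\subsection{Operator shadows based on coefficient norms}

Suppose that on the $\eta$-electron space $H$ is a constant plus a combination of unitaries with coefficients $h_i$. Then $\|h\|_1$ is at least half the spectral width of $H$. This holds for the Pauli decomposition of Ref.~\cite{Guo} and for any factorized one.

Take a bound molecule whose orbitals are supported in a cube of volume $\Ord(\eta)$, and let $N\ge2\eta$. By Lemma~\ref{lem:k} and min--max comparison with the Dirichlet Laplacian, the largest $\eta$ eigenvalues of $k$ are $\Omega((N/\eta)^{2/3})$. Since $H_+\ge K$, the largest eigenvalue of $H_+$ is $\Omega(\eta^{1/3}N^{2/3})$. The smallest is $\Ord(\eta)$. So $\|h\|_1^2=\Omega(\eta^{2/3}N^{4/3})$ once $N/\eta$ is large, and no choice of decomposition makes the $\ell_1$ guarantee basis independent. Table~\ref{tab} summarizes the costs.

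\begin{table}[h]
\begin{tabular}{|l|l|l|}
\hline
Method & Copies, times $\epsilon^2$ & Circuit depth\\
\hline\hline
$\ell_1$ operator shadow \cite{Guo} & $\Ord(\|h\|_1^2)$, with $\|h\|_1^2=\Omega(\eta^{2/3}N^{4/3})$ & $\Ord(1)$\\
\hline
Basis rotation grouping \cite{Huggins} & $N^{2.75}$ (numerical fit, hydrogen chains) & $\Ord(N)$\\
\hline
Position shadow & $\Ord(\eta^{5/3})$ & $\Ord(N\log N)$\\
\hline
\end{tabular}
\caption{Cost of estimating the energy of a molecular ground state.}\label{tab}
\end{table}

\subsection{Arbitrary measurements}

Let $\mathcal{M}$ be a real-valued POVM that is unbiased for $H_+$ on all states. Expanding $\int(x-H_+)\mathcal{M}(dx)(x-H_+)\ge0$ shows that its second moment is at least $\Tr[\rho H_+^2]$. Part (i) of Theorem~\ref{thm:main} is therefore optimal up to a universal factor, for each molecule, basis and state.

Biased or collective measurements do not help at larger $\delta$. Suppose that $H$ has an eigenvalue $E_0(\eta)+g$, and let $\epsilon\le g/8$. Mix the corresponding eigenstate into the ground state with weight $\frac12\pm2\epsilon/g$. Both mixtures have $\delta\le g$, and their energies differ by $4\epsilon$. Distinguishing them is the problem of distinguishing two coins, which takes $\Omega(g^2/\epsilon^2)$ copies. For $g\ge\eta$, this matches part (ii).

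\subsection{Arbitrary interactions}

Basis independence relies on the interaction being a function of the positions. On the two-electron space every Hermitian operator is a two-body Hamiltonian, and the following lower bound holds. Its proof, in Appendix~\ref{app:lower}, adapts the generic data hiding argument of Ref.~\cite{Hiding}.

\begin{theorem}\label{thm:lower}
For $N\ge3$, there is a two-electron observable $O$ with $\|O\|_\infty=1$ for which estimation to error $\epsilon\le1/6$, with probability $2/3$, requires $\Omega(N/\epsilon^2)$ copies. This holds for all protocols that measure each copy with a free-fermion circuit, with any number of ancilla modes and any adaptivity.
\end{theorem}

\section{Conclusion}

Sampling points of space gives a sketch of a molecular Hamiltonian that is measured by one free-fermion circuit per copy. Enlarging the basis makes this circuit larger, but leaves the bound on the number of copies unchanged.

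The method needs the orbitals as functions of position, and our analysis assumes noiseless gates. The constants in Theorem~\ref{thm:shadow} are explicit, but those in Theorem~\ref{thm:main} are not optimized, and we have not determined the system size at which the method overtakes existing ones. We also do not know whether the exponent $5/3$ is optimal near the ground state. It comes from the long-range estimate (\ref{eq:long}), and it is open whether circuits of similar depth can reach a variance linear in $\eta$.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We follow Ahlswede and Winter \cite{AW}. Given $m$, the matrix $\kappa S$ is a sum of $m$ independent rank-one projections $\pi_j$, each with mean $\mathbb{I}/N$. The Golden--Thompson inequality gives $\Tr\,2^{A+\pi_j}\le\Tr[2^A(\mathbb{I}+\pi_j)]$ for Hermitian $A$. Hence
\[
\E\big[2^{\kappa\|S\|_\infty}\big]\le N\,\E\big[(1+1/N)^m\big]=Ne^\kappa .
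\]
Put $y=\|S\|_\infty+3/\kappa-2$. If $y\le0$, then $s'=2$. Otherwise $4s'^2-16\le16y+4y^2\le e^{16y}\le2^{\kappa y}$, since $\kappa\ge24$. Therefore
\[
\E[4s'^2-16]\le\E[2^{\kappa y}]\le8N(e/4)^\kappa\le8Ne^{-\kappa/3}\le N^{-3}.
\]

\section{Proofs of Lemmas~\ref{lem:k} and~\ref{lem:gram}}\label{app:coulomb}

\begin{proof}[Proof of Lemma~\ref{lem:k}]
The open balls $\mathcal{B}_a$ of radius $d/2$ around the nuclei are disjoint. Away from the origin $\Delta Y=Y\ge0$. So for $x\notin\mathcal{B}_a$, the value $Y(x-R_a)$ is at most the average of $Y(x-\cdot)$ over $\mathcal{B}_a$. Since $\int Y=4\pi$,
\[
\sum_{a:\,x\notin\mathcal{B}_a}Z_aY(x-R_a)\le\frac{4\pi Z}{\pi d^3/6}=\frac{24Z}{d^3}.
\]
Inside $\mathcal{B}_a$, take $R_a$ as the origin. The vector field $(1-2|x|/d)\,x/|x|$ has length at most one, vanishes on the boundary, and has divergence $2/|x|-6/d$. Integrating it by parts against $|f|^2$ gives
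\[
Z\int_{\mathcal{B}_a}\frac{|f|^2}{|x|}\le\int_{\mathcal{B}_a}\Big(\frac{3Z}{d}|f|^2+Z|f||\nabla f|\Big)
\le\int_{\mathcal{B}_a}\Big(\frac14|\nabla f|^2+\Big(Z^2+\frac{3Z}{d}\Big)|f|^2\Big).
\]
Summing over the balls shows that $\sum_aZ_aY(x-R_a)\le-\Delta/4+\Lambda$ as quadratic forms. Insert this in (\ref{eq:k}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Put $Q=\eta+U\ge1$. Tile space by unit cubes indexed by $q\in\mathbb{Z}^3$, and let $\nu_q$ count the electrons in cube $q$. Two electrons in the same cube have $Y_{ij}\ge e^{-\sqrt3}/\sqrt3$, so $\sum_q\nu_q^2\le CQ$. Since $G(x)\le\min\{1,1/|x|\}$, electrons in cubes $q$ and $q'$ have $G\le C/(1+|q-q'|)$. For $r\ge1$, split the pairs according to whether $|q-q'|>r$:
\[
\Gamma\le\frac{C\eta^2}{r^2}+\sum_{|b|\le r}\frac{C}{(1+|b|)^2}\sum_q\nu_q\nu_{q+b}\le\frac{CQ^2}{r^2}+CrQ .
\]
Take $r=Q^{1/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

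Let $D=\binom N2$. Take a traceless diagonal matrix with entries $\pm1$, and one entry $0$ if $D$ is odd. Let $O$ be its conjugate by a Haar-random unitary. For unit vectors $f_1,\dots,f_4\in\hh$, the number $\langle f_1\wedge f_2,O\,f_3\wedge f_4\rangle$ has mean zero and is a $2$-Lipschitz function of the unitary. By concentration on the unitary group \cite[Theorem 5.17]{Meckes}, its modulus exceeds $t$ with probability at most $4e^{-Dt^2/C}$.

The unit sphere of $\hh$ has a $\frac18$-net with at most $17^{2N}$ points. The supremum of the form is at most twice its maximum on this net. A union bound therefore gives an $O$ whose expectation in every Slater determinant has modulus at most $C/\sqrt N$.

We may assume that a protocol measures all remaining modes at the end of each copy, and records the outcomes of its resets. Rotations, occupation projections, and single-mode creation and annihilation operators map Slater determinants to multiples of Slater determinants. Running the circuit backwards from a record $o$ thus shows that its effect is proportional to the projection on a Slater determinant.

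The states $\rho_\pm=(\mathbb{I}\pm3\epsilon O)/D$ have expectations that differ by at least $4\epsilon$. They give the record $o$ probabilities $p_o(1\pm3\epsilon t_o)$, where $p$ is a probability distribution and $|t_o|\le\min\{1,C/\sqrt N\}$. The relative entropy of the two laws is at most their $\chi^2$ divergence, which is $\Ord(\epsilon^2/N)$. This holds whatever the earlier records were. By the chain rule and Pinsker's inequality, distinguishing $\rho_+$ from $\rho_-$ takes $\Omega(N/\epsilon^2)$ copies.

\end{document}
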